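# A Triple-Logarithmic Law for the Timing Leakage of Buffered Bernoulli Updates over a Known Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server relays Bernoulli updates to a monitor while an adversary records the slots in which it transmits. The accumulate-and-dump policies proposed for this system leak a number of bits proportional to the horizon $n$. We find how little must be leaked by an arbitrary causal server that may store, reorder and discard updates, but may not create or repeat them. For a known horizon and an unlimited buffer, we obtain the minimum expected average age of information (AoI) at every fixed budget of maximal leakage, including its leading constant. With one, two and three bits in total, it grows as $n^{1/3}$, $n^{1/15}$ and $n^{1/255}$. In the same setting, every constant age above an explicit critical value costs $\log\log\log n+o(1)$ bits, and every feasible age below that value costs $\Theta(n)$ bits. Above the critical age, the cost becomes $\log\log n+O(1)$ if the horizon is unknown. It becomes $\log(n/B)+O(1)$ if the horizon is known and the buffer holds $B$ updates, where $C\log n\le B\le n/\log n$ and $C$ is a large constant.

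## I. Introduction

Encryption hides what a household sensor reports, but not when it reports. The packet times alone may show when the occupants wake, leave or return. A server placed between the sensor and its monitor can disguise these times by holding packets back, at the price of a staler picture at the monitor.

Sathyavageeswaran, Yates, Sarwate and Mandayam [1] posed this conflict as a trade-off between the age of information [2] and maximal leakage [3]. The best of their three policies is Deterministic Accumulate-and-Dump (DAD), which releases the newest update once every $\tau$ slots. With rate $\lambda$ Bernoulli arrivals, it has age $1/\lambda+(\tau+1)/2$ and leaks $\lfloor n/\tau\rfloor$ bits in $n$ slots. They asked for optimal policies.

The closest later work is by the same authors [4]. It defines general causal policies without dummy packets and then optimizes over two subclasses that store a single update. Among policies driven by an independent timer, the optimum dithers between two adjacent dump periods. Its leakage is again linear in $n$.

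Several of our ingredients have precedents.

- Predictive mitigation [5] releases events on a public schedule that changes rarely, and bounds timing leakage by counting the possible outputs. It achieves polylogarithmic leakage, with no constraint on age.
- Saving a resource before spending it is standard in energy harvesting [6] and smart meter privacy [7].
- Doubly exponential time grids, and the exponents they produce, are familiar from batched bandits [8]–[10].
- For a class of one-shot problems, Wu, Wagner and Suh [11] showed that mixing two deterministic mechanisms is optimal under maximal leakage.

Our contribution is a set of matching upper and lower bounds over all causal policies without dummy packets. The construction saves the superseded updates that DAD throws away, and uses them to fill scheduled slots that would otherwise be empty. The converse shows that each time a server outruns its earlier stock of packets, it reveals that the source has not stopped. Consequently, every policy that leaks $L$ bits in $n$ slots has expected average age at least
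$$\tfrac16\,n^{1/(2^{2^{L}}-1)}.$$
For a known horizon and an unlimited buffer, we show that this bound identifies the leakage needed for any constant age above a critical value to within $o(1)$ bits. In particular, the age of DAD with any period $\tau>1/\lambda$ can be attained with $\log\log\log n+o(1)$ bits in place of $\lfloor n/\tau\rfloor$.

The constructions rely on two features of the model: stale updates may be sent after fresher ones, and the adversary cannot read time-stamps. The lower bounds apply to every policy, including those of [1] and [4].

## II. System Model and Paper Overview

We use the slotted model of [1], [4]. The arrival indicators $X_1,X_2,\ldots$ are independent Bernoulli$(\lambda)$ variables with $0<\lambda<1$, and $S_t=X_1+\cdots+X_t$. If $X_t=1$, an update with time-stamp $t-1$ reaches the server at the start of slot $t$. The server may then send one stored update, which reaches the monitor at the start of slot $t+1$. In that case $Y_t=1$ and $t$ is a *departure slot*. Otherwise $Y_t=0$.

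The server starts empty. The monitor starts with an update stamped $-1$, as if that update had arrived and departed in slot $0$. Logarithms are to base 2. Implied constants may depend on $\lambda$ and on fixed parameters such as the target age, but not on $n$.

Section III bounds the leakage and Section IV bounds the age. Section V combines these bounds.

### A. Information Leakage

The adversary sees only $Y^n=(Y_1,\ldots,Y_n)$.

**Definition 1** (Issa et al. [3]). For arrivals with full support, the maximal leakage is $\mathcal L_n=\log G_n$, where
$$G_n=\sum_{y^n}\ \max_{x^n\in\{0,1\}^n}P_{Y^n|X^n}(y^n|x^n). \tag{1}$$

We call $G_n$ the *gain* and use three standard facts about it.

- For a deterministic policy, $G_n$ is the number of possible outputs.
- The gain is convex in the channel $P_{Y^n|X^n}$.
- The mutual information satisfies $I(X^n;Y^n)\le\mathcal L_n$ [3].

### B. Age of Information

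The age at the monitor is $A(t)=t-u(t)$, where $u(t)$ is the largest time-stamp sent before slot $t$. Thus $A(t)\le t+1$.

**Definition 2.** The expected average age over $n$ slots is
$$\Delta_n=\frac1n\sum_{t=1}^n\mathbb E[A(t)].$$

For the policies of [1], $\Delta_n$ converges to the AoI computed there. Our results involve the function
$$\varphi(r)=\sum_{i\ge0}(1-ir)^+,\qquad r>0 .$$
It is continuous, strictly decreasing on $(0,1]$, and equal to $1$ on $[1,\infty)$. For integer $\tau$, $\varphi(1/\tau)=(\tau+1)/2$. Comparison with an integral gives
$$\frac1{2r}\le\varphi(r)\le\frac1{2r}+1. \tag{2}$$
The *critical age* is
$$\Delta_c=\frac1\lambda+\varphi(\lambda).$$

### C. Server Policies

A *policy* is any causal rule, possibly using private randomness, that decides which stored updates to send and which to discard. Only updates received from the source can be sent, and each can be sent at most once. A policy has *buffer size* $B$ if it never holds more than $B$ updates, counting one being sent. Unless stated otherwise, $B=\infty$ and the policy may depend on $n$.

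Our upper bounds all use the following policy.

**Checkpointed Accumulate-and-Dump (CAD).** Choose a rate $\rho\in(0,\lambda)$ and positive integers $\ell_1,\ldots,\ell_k$ with sum $n$. Put $T_0=0$ and $T_i=\ell_1+\cdots+\ell_i$. Epoch $i$ consists of the slots in $[T_{i-1},T_i)$. The server stores its arrivals, and it is silent in epoch 1 and in slot $n$.

Each epoch $i\ge2$ has
$$m_i=\min\{\ell_i,\lceil\rho\ell_{i-1}\rceil\}$$
scheduled dump slots, the first of which is $T_{i-1}$. They divide the epoch into gaps whose lengths differ by at most one, with the shorter gaps first. In slot $T_{i-1}$, before transmitting, the server checks whether
$$S_{T_{i-1}}-S_{T_{i-2}}\ge\rho\,\ell_{i-1}. \tag{3}$$

- If (3) fails, the server never transmits again.
- If (3) holds, the server keeps its $m_i$ freshest updates and discards the rest. It continues to store new arrivals. In each dump slot of the epoch, it sends the freshest update in its buffer, even if the monitor already has a fresher one.

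## III. Maximal Leakage

A CAD server begins an epoch only if it can finish that epoch without further arrivals. Its output therefore shows only which check, if any, failed first.

**Lemma 1.** *A CAD policy with $k$ epochs never has to send from an empty buffer. Its buffer size is at most $2\max_i\ell_i$, and $G_n\le k$.*

*Proof.* Set $m_1=0$. Suppose epoch $i-1$ starts with $m_{i-1}$ stored updates. These suffice for its $m_{i-1}$ dumps, and at the next check the buffer holds exactly $S_{T_{i-1}}-S_{T_{i-2}}$ updates. If (3) holds, this integer is at least $m_i$. The first claim follows by induction.

From the start of epoch $i$ through the next check, the buffer holds at most $m_i+\ell_i\le2\ell_i$ updates. Finally, $Y^n$ is determined by which of the $k-1$ checks fails first, or by the fact that none does. $\square$

To bound the leakage of an arbitrary policy from below, we read a sequence of checkpoints from its output. Fix a function $s$ from slots to positive integers. Let $\sigma_1$ be the first departure slot in $\{1,\ldots,n\}$, and let $\sigma_{j+1}$ be the slot of the $s(\sigma_j)$-th departure after $\sigma_j$. If the required departure does not occur by slot $n$, that term and all later terms are $\infty$.

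We call $(\sigma_j)$ the *$s$-ladder* of $Y^n$, and write $J$ for its number of finite terms. The event $\{\sigma_j=t\}$ depends only on $Y^t$.

**Lemma 2.** *For every policy with buffer size $B\le\infty$ and every function $s$,*
$$G_n\ge1+\sum_{j\ge1}\mathbb P\big(\sigma_j\le n,\ \min\{S_{\sigma_j},B\}\le s(\sigma_j)\big).$$
*In particular, $G_n\ge1+\mathbb E[J]$ if $s(t)=t$, or if $s(t)=B<\infty$.*

*Proof.* Let $\mathcal Y_{j,t}$ be the set of outputs with $J=j$ and $\sigma_j=t$. These sets partition the nonzero outputs. The output $0^n$ contributes $1$ to (1), since the input $0^n$ forces it.

Let $\mathbb P_t$ be the law of the system when the input is $(X_1,\ldots,X_t,0,\ldots,0)$. A maximum is at least an average, so
$$\sum_{y^n\in\mathcal Y_{j,t}}\max_{x^n}P_{Y^n|X^n}(y^n|x^n)\ge\mathbb P_t(Y^n\in\mathcal Y_{j,t}).$$

Consider the event $E_{j,t}=\{\sigma_j=t,\ \min\{S_t,B\}\le s(t)\}$. On this event, fewer than $s(t)$ updates remain after the departure in slot $t$. Under $\mathbb P_t$ no more arrive, so $\sigma_{j+1}=\infty$ and $Y^n\in\mathcal Y_{j,t}$.

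Since $E_{j,t}$ depends only on $(X^t,Y^t)$, causality gives $\mathbb P_t(E_{j,t})=\mathbb P(E_{j,t})$. Summing over $j$ and $t$ proves the first bound. For the two stated choices of $s$, the condition $\min\{S_t,B\}\le s(t)$ always holds. $\square$

The truncated inputs in this proof may be very unlikely, but the resulting bound involves only probabilities under the actual source. This lets us compare it with the expected age.

## IV. Age of Information

Let $Z_t$ be the age in slot $t$ of the freshest update that has reached the server. Then
$$Z_0=1,\qquad Z_t=1+(1-X_t)Z_{t-1}. \tag{4}$$
Each $Z_t$ is a truncated geometric variable, so $\mathbb E[Z_t]\le1/\lambda$ and $\mathbb E[Z_t^2]\le2/\lambda^2$.

In age calculations we count slot $0$ as a departure slot. Let $D_t$ be the last departure slot before $t$. The monitor cannot hold an update that reached the server after slot $D_t$. Therefore
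$$A(t)\ge Z_{D_t}+(t-D_t). \tag{5}$$
Equality holds for CAD, because after each dump the freshest arrival so far has been sent. This is the sampling decomposition used in [1].

We write $W=\sum_{t=1}^n(t-D_t)$. Then $W\ge n$ and $\Delta_n\ge\mathbb E[W]/n$.

### A. Spacing the Departures: The Age of CAD

**Lemma 3.** *Suppose $d$ is a departure slot and $[d,d+\ell)$ contains $m$ departure slots. Then*
$$\sum_{t=d+1}^{d+\ell}(t-D_t)\ \ge\ \ell\,\varphi(m/\ell)\ \ge\ \frac{\ell^2}{2m}.$$
*The first inequality is an equality if the $m$ gap lengths differ by at most one.*

*Proof.* Let the gap lengths be $g_1,\ldots,g_m$, with sum $\ell$. For each integer $i\ge0$, the number of slots $t$ with $t-D_t>i$ is
$$\sum_j(g_j-i)^+\ge(\ell-im)^+.$$
Equality holds if the $g_j$ differ by at most one. Sum over $i$ and apply (2). $\square$

**Lemma 4.** *With $\kappa=2(\lambda-\rho)^2$, the CAD policy satisfies*
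$$\Delta_n\le\frac1\lambda+\frac1n\left[\frac{\ell_1(\ell_1+1)}2+\sum_{i=2}^k\ell_i\,\varphi\!\left(\frac{\rho\ell_{i-1}}{\ell_i}\right)\right]+(n+1)\sum_{i=1}^{k-1}e^{-\kappa\ell_i}. \tag{6}$$

*Proof.* Let $d_t$ be the last scheduled dump slot before $t$, or $0$ if there is none. This slot is not random. If no check fails, then $A(t)=Z_{d_t}+t-d_t$. In every case $A(t)\le n+1$. Hence
$$\mathbb E[A(t)]\le1/\lambda+(t-d_t)+(n+1)\,\mathbb P(\text{some check fails}).$$
By Hoeffding's inequality, the check after epoch $i$ fails with probability at most $e^{-\kappa\ell_i}$. Lemma 3 evaluates the sum of $t-d_t$ over each interval $(T_{i-1},T_i]$, and $\varphi(m_i/\ell_i)\le\varphi(\rho\ell_{i-1}/\ell_i)$. $\square$

### B. Arbitrary Servers: Two Lower Bounds on the Age

The first bound says that an output with a short ladder must contain long gaps.

**Lemma 5.** *Let $t_i=\min\{\sigma_i,n\}$ for the $s$-ladder of an output. If $J<m$, then $t_m=n$ and*
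$$2W\ge t_1^2+\sum_{i=2}^m\frac{(t_i-t_{i-1})^2}{s(t_{i-1})}. \tag{7}$$

*Proof.* The only departure slot in $[0,t_1)$ is $0$. For $i\ge2$, a nonempty interval $[t_{i-1},t_i)$ begins with a departure and contains at most $s(t_{i-1})$ departures. Apply Lemma 3 to each interval. $\square$

The second bound concerns ages below $\Delta_c$. A server cannot send at an average rate above $\lambda$. To do better than $\Delta_c$, it must correlate its departures with fresh arrivals.

**Lemma 6.** *Every policy satisfies*
$$\Delta_n\ge\Delta_c-\frac8{\lambda^3}\sqrt{\frac{\mathcal L_n}{n}}-\frac{10}{\lambda^3n}.$$

The proof is in the Appendix.

## V. Maximal Leakage vs Average AoI

For real $x\ge1$, write $\beta_x=1/(2^x-1)$. We begin with a bound that holds at every horizon.

**Theorem 1.** *For every $n$ and every policy,*
$$\Delta_n\ge\tfrac16\,n^{1/(2^{G_n}-1)}.$$

*Proof.* Take $s(t)=t$ and $m=J+1$ in Lemma 5. Then $t_1\le\sqrt{2W}$. Since $t_{i-1}\le n\le W$, for $i\ge2$ we have
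$$t_i\le t_{i-1}+\sqrt{2Wt_{i-1}}\le(1+\sqrt2)\sqrt{Wt_{i-1}}\le\sqrt{6Wt_{i-1}}.$$
By induction, $t_i\le(6W)^{1-2^{-i}}$. Setting $i=J+1$ gives $6W/n\ge n^{\beta_{J+1}}$.

The function $\beta_x=\sum_{i\ge1}2^{-ix}$ is convex and decreasing, so $n^{\beta_x}$ is convex and nonincreasing in $x$. Lemma 2 gives $\mathbb E[J+1]\le G_n$, and Jensen's inequality completes the proof. $\square$

This proof uses only the full support of the arrivals. Theorem 1 therefore holds for every arrival process with full support.

### A. A Fixed Number of Bits

For an integer $k\ge1$, the weights $\alpha_i=2^{i-1}\beta_k$, $1\le i\le k$, sum to one. Define
$$C_k=\prod_{i=1}^k\alpha_i^{-\alpha_i}.$$
For example, $C_1=1$ and $C_2=3\cdot2^{-2/3}$.

Let $u_0=1$ and $u_1,\ldots,u_k>0$. The product $\prod_i(u_i^2/u_{i-1})^{\alpha_i}$ telescopes to $u_k^{1+\beta_k}$. The weighted arithmetic–geometric mean inequality then gives
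$$\sum_{i=1}^k\frac{u_i^2}{u_{i-1}}\ge C_k\,u_k^{1+\beta_k}. \tag{8}$$
For any prescribed $u_k$, equality is attained by
$$u_i=\sqrt{\alpha_iUu_{i-1}},\qquad U=C_k\,u_k^{1+\beta_k}. \tag{9}$$
Up to constant factors, (9) is the minimax grid of [9], [10].

**Theorem 2.** *Fix an integer $k\ge1$ and $\theta\in[0,1)$. For a known horizon and an unlimited buffer, as $n\to\infty$,*
$$\inf\{\Delta_n:\mathcal L_n\le\log(k+\theta)\}=(1+o(1))\,(1-\theta)\,\frac{C_k}{2\lambda}\,(\lambda n)^{1/(2^k-1)}.$$

*Proof. Achievability.* Fix $\rho<\lambda$ and take the sequence (9) with $u_k=\rho n$. Then $u_i=\Theta(U^{1-2^{-i}})$. For $1\le i<k$, it follows that $u_i=\Omega(\sqrt n)$ and $u_i=o(n)$.

Use CAD with $\ell_i=\lceil u_i/\rho\rceil$ for $i<k$, and give the remaining slots to epoch $k$. Then $\ell_i=(1+o(1))u_i/\rho$ for every $i$, and the last term of (6) tends to zero. By (2) and (6),
$$\Delta_n\le\frac{1+o(1)}{2\rho^2n}\sum_{i=1}^k\frac{u_i^2}{u_{i-1}}+O(1)=(1+o(1))\frac{C_k}{2\rho}(\rho n)^{\beta_k}.$$

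Now run this policy with probability $1-\theta$, and its $(k+1)$-epoch version with probability $\theta$. By Lemma 1 and convexity, the gain is at most $k+\theta$. The second policy has age $O(n^{\beta_{k+1}})=o(n^{\beta_k})$. Letting $n\to\infty$ and then $\rho\uparrow\lambda$ proves the upper bound.

*Converse.* Fix $\epsilon>0$ and put $\lambda'=\lambda+\epsilon$. By the strong law of large numbers, there is a constant $c\ge1$ such that
$$\mathbb P(S_t\le\lambda't+c\ \text{ for all }t)\ge1-\epsilon.$$
Take $s(t)=\lfloor\lambda't+c\rfloor$. For any policy within the leakage budget, the first $k$ terms of the sum in Lemma 2 give
$$k+\theta\ge1+\sum_{j=1}^k\mathbb P(J\ge j)-k\epsilon. \tag{10}$$

Suppose $J<m$, where $1\le m\le k$. Put $u_0=1$ and $u_i=\lambda't_i+c$ for $1\le i\le m$. By (7),
$$2\lambda'^2W\ge(u_1-c)^2+\sum_{i=2}^m\frac{(u_i-u_{i-1})^2}{u_{i-1}}\ge\sum_{i=1}^m\frac{u_i^2}{u_{i-1}}-2mc(\lambda'n+c).$$
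Since $u_m\ge\lambda'n$, inequality (8) shows that
$$J<m\quad\Longrightarrow\quad\frac Wn\ge\frac{C_m}{2\lambda'}(\lambda'n)^{\beta_m}-O(1), \tag{11}$$
where the $O(1)$ term does not depend on the output or the policy.

By achievability, we need only consider policies with $\Delta_n=O(n^{\beta_k})$. If $k\ge2$, then (11) with $m=k-1$ and Markov's inequality give
$$\mathbb P(J<k-1)=O(n^{\beta_k-\beta_{k-1}})=o(1).$$
Thus every term with $j<k$ in (10) is $1-o(1)$. When $k=1$ there are no such terms. In both cases,
$$\mathbb P(J<k)\ge1-\theta-k\epsilon-o(1).$$
Apply (11) with $m=k$ and take expectations. Letting $n\to\infty$ and then $\epsilon\downarrow0$ proves the lower bound. $\square$

The exponent changes only when the permitted gain reaches an integer. Between integers, randomization improves only the constant. Budgets of one, two and three bits correspond to $k=2,4,8$, and give ages of order $n^{1/3}$, $n^{1/15}$ and $n^{1/255}$. Under any fixed budget, DAD needs $\tau=\Omega(n)$ and so has age $\Omega(n)$.

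### B. A Fixed Age

Let $\mathcal L_n^*(a)$ be the infimum of $\mathcal L_n$ over policies with $\Delta_n\le a$.

**Theorem 3.** *Fix $a$, and suppose the horizon is known and the buffer is unlimited.*

1. *If $a>\Delta_c$, then $2^{\mathcal L_n^*(a)}=\log\log n+O(1)$. Hence*
$$\mathcal L_n^*(a)=\log\log\log n+o(1).$$
2. *If $1+1/\lambda\le a<\Delta_c$, then $\mathcal L_n^*(a)=\Theta(n)$.*

*Proof.* For part 2, Lemma 6 gives the lower bound. Forwarding every update immediately has $\Delta_n\le1+1/\lambda$ and $\mathcal L_n=n$.

For part 1, Theorem 1 gives $G_n\ge\log\log n-\log\log(6a)$. It remains to construct a CAD policy with $\log\log n+O(1)$ epochs and age at most $a$.

By continuity of $\varphi$, we can choose $\rho<\lambda$, $\gamma>1$ and an integer $h\ge1$ such that, with $\eta=\gamma^{-h}$,
$$1/\lambda+\varphi(\rho/\gamma)+8\eta/\rho<a. \tag{12}$$
Define
$$v_j=\gamma^{-j}\quad(0\le j\le h),\qquad v_{h+i}=\eta\,2^{1-i-2^i}\quad(i\ge0).$$
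The sum $V=\sum_{j\ge0}v_j$ is finite and at least $1$, and
$$\sum_{j\ge h}\frac{v_j^2}{v_{j+1}}=\eta\sum_{i\ge0}2^{2-i}=8\eta. \tag{13}$$

Let $H=h+\lceil\log\log n\rceil$ and $k=H+1$. Index the epoch lengths backwards by $b_j=\ell_{k-j}$, and set
$$b_j=\lceil nv_j/V+n^{1/4}\rceil\quad(1\le j\le H),\qquad b_0=n-\sum_{j=1}^Hb_j .$$
Then $b_0=(1+o(1))n/V$. All other lengths are at least $n^{1/4}$, so the last term of (6) tends to zero. The bracket in (6) has three kinds of terms.

- Since $v_H\le2/n$, the silent epoch has length $b_H=O(n^{1/4})$ and contributes $O(\sqrt n)$.
- For $0\le j<h$, we have $b_{j+1}/b_j\to1/\gamma$. The contribution is $b_j(\varphi(\rho/\gamma)+o(1))$.
- For $h\le j<H$, (2) bounds the contribution by $b_j+b_j^2/(2\rho b_{j+1})$.

In the last case, $b_j^2\le2(nv_j/V)^2+8\sqrt n$ and $b_{j+1}\ge\max\{nv_{j+1}/V,\,n^{1/4}\}$. Therefore
$$\frac{b_j^2}{b_{j+1}}\le2n\frac{v_j^2}{v_{j+1}}+8n^{1/4}.$$
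Using (13) and $\varphi\ge1$, the bracket is at most $n\varphi(\rho/\gamma)+8\eta n/\rho+o(n)$. By (12), $\Delta_n\le a$ for all large $n$. Lemma 1 gives $G_n\le H+1$. $\square$

Above the critical age, the minimum leakage depends on $a$ and $\lambda$ only through a vanishing term. DAD has age $1/\lambda+\varphi(1/\tau)$, so part 1 covers every DAD operating point with $\tau>1/\lambda$.

### C. A Limited Buffer or an Unknown Horizon

The policy of Theorem 3 stores up to order $n$ updates and is tuned to $n$. We now find the cost of giving up either advantage.

**Theorem 4.** *For each $a>\Delta_c$ there is a constant $C$ with the following property. Suppose the horizon is known and $C\log n\le B\le n/\log n$. Then the minimum leakage among policies with buffer size $B$ and $\Delta_n\le a$ is $\log(n/B)+O(1)$ as $n\to\infty$, uniformly in $B$.*

*Proof.* Let $N=Y_1+\cdots+Y_n$. Lemma 3 gives $W\ge n^2/(2(N+1))$, so Jensen's inequality gives $\mathbb E[N+1]\ge n/(2a)$. With $s(t)=B$ we have $J=\lceil N/B\rceil$. By Lemma 2,
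$$G_n\ge1+\frac{\mathbb E[N]}B\ge\frac{n}{2aB}.$$

For the upper bound, choose $\rho<\lambda$ with $1/\lambda+\varphi(\rho)<a$, and put $b=\lfloor B/2\rfloor$. Use CAD with
$$\ell_i=\min\{b,\ 2^{i-1}\lceil n^{1/4}\rceil\},$$
shortening the last epoch so that the lengths sum to $n$. By Lemma 1, the buffer size is at most $B$ and $G_n\le n/b+\log n+1=O(n/B)$.

In the bracket of (6), the silent epoch contributes $O(\sqrt n)$. Epochs longer than their predecessors have total length at most $3b=o(n)$, and they contribute at most $\varphi(\rho/2)$ per slot. All other epochs contribute at most $\varphi(\rho)$ per slot. The last term of (6) is at most $n(n+1)e^{-\kappa\ell_1}$, which tends to zero if $C$ is large enough. Hence $\Delta_n\le1/\lambda+\varphi(\rho)+o(1)$. $\square$

A buffer of logarithmic size is thus enough to reduce the leakage from linear to logarithmic.

**Theorem 5.** *Consider a single policy with an unlimited buffer that runs forever and does not depend on $n$.*

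1. *If $\limsup_n\Delta_n<\infty$, then $\mathcal L_n\ge\log\log n-O(1)$.*
2. *For each $a>\Delta_c$, some deterministic policy has $\limsup_n\Delta_n\le a$ and $\mathcal L_n\le\log\log n+O(1)$.*

The proof is in the Appendix. Together with Lemma 6, this theorem shows that $\Delta_c$ is the infimum of the long-run expected ages attainable at leakage rate zero.

### D. A Numerical Example

Take $\lambda=1/2$, so that $\Delta_c=3.5$, and let $n=2^{13}(2^{16}-1)\approx5.4\times10^8$. The DAD entries below are the long-run ages and leakages from [1]. The CAD entries follow from Lemmas 1 and 4 with $\rho=0.45$, using $\varphi(0.45)=1.65$ and $\varphi(0.225)=2.75$.

| Policy | Buffer size | Age | Leakage (bits) |
|---|---|---|---|
| DAD, $\tau=3$ | $1$ | $4$ | $\approx1.8\times10^8$ |
| DAD, $\tau=5$ | $1$ | $5$ | $\approx1.1\times10^8$ |
| CAD, all $\ell_i=2^{13}$ | $\le2^{14}$ | $<3.72$ | $<16$ |
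| CAD, $\ell_i=2^{12+i}$ for $i\le16$ | $\le2^{29}$ | $<4.82$ | $\le4$ |

## VI. Conclusions and Future Work

For Bernoulli updates and a target age above $\Delta_c$, linear timing leakage can be avoided without dummy packets. A server that saves its superseded updates need reveal only the epoch in which the source first fell short. The ladder bound shows that a disclosure of this size is unavoidable. With an unlimited buffer, it amounts to $\log\log\log n+o(1)$ bits for a known horizon and $\log\log n+O(1)$ bits for an unknown one.

Our age guarantees are expectations under the Bernoulli law. If the source actually falls silent for long enough, CAD gives up freshness to protect its leakage bound. It would be useful to know the cost of requiring quick recovery after such a silence. We have also not determined the minimum leakage at $a=\Delta_c$, or the exact leakage rate below $\Delta_c$. Finally, Lemma 2 uses inputs that stop altogether, so sources with a guaranteed minimum rate call for a different argument.

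## Appendix

### Proof of Lemma 6

Let $\nu=\lceil1/\lambda\rceil\le2/\lambda$, so that $\varphi(\lambda)=\nu-\lambda\binom\nu2$. For each departure slot $d\in\{0,\ldots,n-1\}$, let $g_d$ be the distance to the next departure, or to $n$ if there is none before $n$. Put $w_d=g_d$ if $d$ is a departure slot with $g_d\le4\nu$, and put $w_d=0$ for all other $d$. Each $w_d$ is a function of $Y^n$.

For every such departure slot,
$$g_dZ_d+\frac{g_d(g_d+1)}2\ge g_d\left(\frac1\lambda+\nu\right)-\binom\nu2+w_d\left(Z_d-\frac1\lambda\right). \tag{14}$$
If $g_d\le4\nu$, this is equivalent to $(g_d-\nu)(g_d-\nu+1)\ge0$, which holds for integers. If $g_d>4\nu$, it follows from $(g_d+1)/2\ge2\nu\ge1/\lambda+\nu$.

By (5), the left sides of (14) sum to at most $\sum_{t=1}^nA(t)$. The gaps sum to $n$, and the expected number of departure slots is at most $\lambda n+1$. Hence
$$n\Delta_n\ge n\Delta_c-\binom\nu2+\mathbb E\sum_{d=0}^{n-1}w_d\left(Z_d-\frac1\lambda\right). \tag{15}$$

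With $q=1-\lambda$, recursion (4) can be written as
$$Z_t-\frac1\lambda=q\left(Z_{t-1}-\frac1\lambda\right)+(\lambda-X_t)Z_{t-1}.$$
Define $c_t=\sum_{d=t}^{n-1}w_dq^{d-t}$. This is a function of $Y^n$ with $0\le c_t\le4\nu/\lambda\le8/\lambda^2$. Unrolling the recursion gives
$$\sum_{d=0}^{n-1}w_d\left(Z_d-\frac1\lambda\right)=c_0\left(1-\frac1\lambda\right)+\sum_{t=1}^{n-1}c_tZ_{t-1}(\lambda-X_t). \tag{16}$$
The first term on the right is at least $-8/\lambda^3$.

For the remaining sum, let $p_t=\mathbb P(X_t=1\mid X^{t-1},Y^n)$, and let $D(\cdot\|\cdot)$ denote binary relative entropy in bits. Independence of the arrivals, the chain rule and Pinsker's inequality give
$$\mathcal L_n\ge I(X^n;Y^n)=\sum_{t=1}^n\mathbb E[D(p_t\|\lambda)]\ge2\sum_{t=1}^n\mathbb E[(p_t-\lambda)^2].$$
The product $c_tZ_{t-1}$ is determined by $(X^{t-1},Y^n)$, so we may replace $X_t$ by $p_t$ when taking expectations in (16). By the Cauchy–Schwarz inequality,
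$$\left|\mathbb E\sum_{t=1}^{n-1}c_tZ_{t-1}(\lambda-X_t)\right|\le\frac8{\lambda^2}\sqrt{\frac{2n}{\lambda^2}}\sqrt{\frac{\mathcal L_n}2}=\frac8{\lambda^3}\sqrt{n\mathcal L_n}.$$
Substituting in (15) and using $\binom\nu2\le2/\lambda^3$ proves the lemma. $\square$

### Proof of Theorem 5

*Part 1.* Each $\Delta_n$ is finite, so $\bar a=\sup_n\Delta_n<\infty$. Put $R=\lceil8\bar a\rceil$ and use the ladder with $s(t)=t$.

Let $m\ge1$ satisfy $Rm\le n$, and suppose no ladder slot lies in $(m,Rm]$. We claim that $[0,Rm)$ contains at most $2m$ departure slots. If no ladder slot is at most $m$, the only departure slot is $0$. Otherwise, let $\sigma\le m$ be the last such ladder slot. There are at most $\sigma$ departure slots in $[0,\sigma)$ and at most $s(\sigma)=\sigma$ in $[\sigma,Rm)$. This proves the claim.

By Lemma 3, the average age over the first $Rm$ slots is then at least $R/4\ge2\bar a$. By Markov's inequality, this has probability at most $1/2$. Apply this with $m=1,R,R^2,\ldots$ and use Lemma 2 to obtain
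$$G_n\ge1+\mathbb E[J]\ge1+\tfrac12\lfloor\log_Rn\rfloor .$$
Taking logarithms proves part 1.

*Part 2: the policy.* Choose $\rho<\lambda$ and $\gamma>1$ with $1/\lambda+\varphi(\rho/\gamma)<a$. Put $R_T=2^{\lceil\sqrt T\rceil}$. Let $M$ be an integer large enough that
$$R_T\ge T+1\quad\text{and}\quad\sqrt{R_T}-1\ge2\sqrt T\qquad\text{for all }T\ge M. \tag{17}$$

The server starts a CAD run with infinitely many epochs, of lengths $\ell_i=\lceil M\gamma^i\rceil$. Whenever a check fails, say in slot $T$, it empties its buffer and starts a new CAD run. The new run has time origin $T$ and epoch lengths $\ell_i=R_T^i$. Every failure occurs in a slot $T\ge M$.

*Leakage.* The output $Y^n$ is determined by the list of failure slots up to $n$. Let $f(T)$ be the number of nonempty lists of failures in $(T,n]$ that the schedules permit after a failure at $T$. We show by downward induction on $T\ge M$ that
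$$f(T)\le\frac{2\log n}{\sqrt T}.$$

For $T\ge n$, we have $f(T)=0$. For $T<n$, the $i$-th check of the run started at $T$ occurs in a slot $T_i\ge R_T^i>T$. At most $(\log n)/\sqrt T$ of these checks occur by slot $n$. By the induction hypothesis and (17),
$$f(T)\le\sum_{i:\,T_i\le n}\big(1+f(T_i)\big)\le\frac{\log n}{\sqrt T}+\frac{2\log n}{\sqrt{R_T}-1}\le\frac{2\log n}{\sqrt T}.$$
The $i$-th check of the initial run occurs no earlier than slot $\gamma^i$. Therefore
$$G_n\le1+\log_\gamma n+2\log n\sum_{i\ge1}\gamma^{-i/2}=O(\log n).$$

*Age.* In every run, a check in slot $T$ follows an epoch of length at least $\delta T$, where
$$\delta=\min\left\{\frac13,\frac{\gamma-1}{2\gamma}\right\}.$$
For the initial run this holds because $\sum_{j\le i}\lceil M\gamma^j\rceil\le2M\gamma^{i+1}/(\gamma-1)$. For a run started at $T'\ge M$, it holds because $T'+R_{T'}+\cdots+R_{T'}^i\le3R_{T'}^i$.

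Let $F_T$ be the event that a check fails in slot $T$. On this event, $S_T-S_{T-\ell}<\rho\ell$ for some integer $\ell\in[\delta T,T]$. Hoeffding's inequality and a union bound give
$$\mathbb P(F_T)\le Te^{-\kappa\delta T}.$$

Fix $t$, and let $d_t$ be the last dump slot before $t$ in the schedule of the initial run, or $0$ if there is none. There are three cases.

- If no check fails before $t$, then $A(t)=Z_{d_t}+t-d_t$.
- If the last failure before $t$ is at $T$ and $t\le T+R_T$, then $A(t)\le t+1\le2R_T$.
- If the last failure before $t$ is at $T$ and $t>T+R_T$, then $A(t)=Z_d+t-d$ for a slot $d$ determined by $t$ and $T$. Here $t-d\le\lceil R_T/\rho\rceil\le2R_T/\rho$.

The Cauchy–Schwarz inequality gives $\mathbb E[Z_d\mathbf 1_{F_T}]\le(\sqrt2/\lambda)\sqrt{\mathbb P(F_T)}$. Consequently,
$$\mathbb E[A(t)]\le\frac1\lambda+(t-d_t)+\epsilon_M,\qquad\epsilon_M=\sum_{T\ge M}\left(\frac{\sqrt2}\lambda+\frac{2R_T}\rho\right)\sqrt T\,e^{-\kappa\delta T/2}.$$
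The series converges and its terms do not depend on $M$, so $\epsilon_M\to0$ as $M\to\infty$.

In the initial schedule, the average of $t-d_t$ over $(T_{i-1},T_i]$ is at most $\varphi(\rho\ell_{i-1}/\ell_i)$ for $i\ge2$. This tends to $\varphi(\rho/\gamma)$. Because shorter gaps come first, the average over any initial segment of this interval is no larger than the average over all of it. Hence
$$\limsup_{n\to\infty}\Delta_n\le\frac1\lambda+\varphi(\rho/\gamma)+\epsilon_M,$$
which is less than $a$ when $M$ is large enough. $\square$
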